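\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\then}{\Rightarrow}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\tow}{\mathrm{tow}}

\title{Counting Axiom Instances for Modal Logics of Confluence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how many instances of a confluence axiom $\Diamond^p\Box^q\varphi\then\Box^r\Diamond^s\varphi$ are needed to derive a theorem with $n$ subformulae, when reasoning in the monomodal logic $\K$ is free and the instances may be arbitrarily large. We show that, for all exponents, the worst-case number is at most one, or is $\Theta(n)$, or is at least exponential. An arithmetical test on the exponents tells which. Within the third case, the number is $2^{\Theta(n)}$ if $p+r\le1$, and it is a tower of exponentials of height $\Theta(n)$ if $p=r\ge q=s\ge1$. This determines the rate of growth for all exponents in $\{0,1\}$. The lower bounds carry over to the number of symbols in clausal refutations. They show that the resolution method of Nalon, Marcos and Dixon, with its linear stock of definition symbols, is incomplete for two of its eight families of logics.
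\end{abstract}

\section{Introduction}

A normal modal logic is usually specified by adding axiom schemata to the basic logic $\K$. A schema has infinitely many instances, but each derivation uses finitely many. Several proof methods exploit this: they select some instances by inspecting the input formula, and leave the remaining work to a prover for $\K$.

The \emph{logic of confluence} $\K^{p,q,r,s}$, for $p,q,r,s\in\mathbb N$, extends $\K$ with the formulae
\[
\G(\psi)\;=\;\Diamond^p\Box^q\psi\then\Box^r\Diamond^s\psi .
\]
Nalon, Marcos and Dixon \cite{NMD} give a clausal resolution method for the eight non-trivial axioms with exponents in $\{0,1\}$. The method applies the axiom to literals only, and all its auxiliary symbols are fixed before the search begins. They propose an extension to arbitrary exponents, and leave open how many new symbols it would require.

Behind that problem lies a question which does not depend on the calculus. Suppose that all reasoning in $\K$, including necessitation, is free, and that we may choose the formulae $\psi$ as we please, however large. \emph{How many instances $\G(\psi)$ does a theorem need?} We write $\iota(n)$ for the worst case over the theorems with at most $n$ subformulae. Table~\ref{tab:eight} shows that the eight axioms give four very different answers.

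\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}\hline
$(p,q,r,s)$ & Name & Axiom & $\iota(n)$, for large $n$\\ \hline
$(0,1,0,0)$ & \textbf{T} & $\Box\varphi\then\varphi$ & $1$\\
$(0,1,0,1)$ & \textbf{D} & $\Box\varphi\then\Diamond\varphi$ & $1$\\
$(1,1,0,0)$ & \textbf{B} & $\Diamond\Box\varphi\then\varphi$ & $1$\\
$(1,0,0,0)$ & \textbf{Ban} & $\Diamond\varphi\then\varphi$ & $1$\\ \hline
$(1,0,1,0)$ & \textbf{F} & $\Diamond\varphi\then\Box\varphi$ & $\Theta(n)$\\
$(1,1,1,0)$ & \textbf{5} & $\Diamond\Box\varphi\then\Box\varphi$ & $\Theta(n)$\\ \hline
$(0,1,1,1)$ & $\G^{0,1,1,1}$ & $\Box\varphi\then\Box\Diamond\varphi$ & $2^{\Theta(n)}$\\ \hline
$(1,1,1,1)$ & \textbf{G1} & $\Diamond\Box\varphi\then\Box\Diamond\varphi$ & $\tow(\Theta(n))$\\ \hline
\end{tabular}
\medskip
\caption{Number of instances needed, where $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.}
\label{tab:eight}
\end{table}

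We present a classification of all monomodal logics $\K^{p,q,r,s}$. Call the exponents \emph{simple} if
\[
\bigl(r=0\text{ and }s\in\{0,p+q\}\bigr)\quad\text{or}\quad\bigl(p=0\text{ and }q\in\{0,r+s\}\bigr).
\]
For simple exponents, one instance suffices for each theorem (Theorem~\ref{thm:one}). For all other exponents, $\iota(n)=\Theta(n)$ if $q+s\le1$ (Theorem~\ref{thm:linear}), and $\iota(n)\ge2^{\Omega(n)}$ if $q+s\ge2$ (Theorem~\ref{thm:exp}). The exponential bound is attained when $p+r\le1$ (Theorem~\ref{thm:expupper}). When $p=r\ge q=s\ge1$, the function $\iota$ is a tower of linear height (Theorem~\ref{thm:tower}). We do not determine the exact growth for the remaining exponents with $q+s\ge2$. The consequences for resolution are drawn in Corollary~\ref{cor:res}.

\section{Logics of Confluence and Their Instances}

Formulae are built from propositional symbols and $\true$ by means of $\neg$, $\wedge$ and $\Box$. The other connectives are abbreviations. We write $\Sub(\varphi)$ for the set of subformulae of $\varphi$ and $|\varphi|$ for its cardinality. The exponents are fixed, and the constants in asymptotic notation may depend on them.

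Kripke frames $(W,R)$, models and satisfaction are as usual. Paths may repeat worlds. We write $xR^ky$, and say that $y$ is \emph{at distance $k$} from $x$, if some path from $x$ to $y$ has exactly $k$ edges. The set of these $y$ is $R^k(x)$, and $R^k(X)=\bigcup_{x\in X}R^k(x)$.

\begin{definition}
A pair $(y,z)$ is a \emph{fork at $x$} if $xR^py$ and $xR^rz$. A pair $(y,z)$ is \emph{joined} if $R^q(y)\cap R^s(z)\ne\emptyset$. A frame or model is \emph{confluent} if all its forks are joined.
\end{definition}

\noindent We use the completeness theorem of Lemmon and Scott \cite{LS}: the theorems of $\K^{p,q,r,s}$ are exactly the formulae true at all worlds of all confluent models.

\begin{definition}
Let $\Psi$ be a set of formulae. A \emph{$\Psi$-model} is a model, on any frame, in which $\G(\psi)$ is true at every world for every $\psi\in\Psi$. The set $\Psi$ \emph{suffices} for $\varphi$ if $\varphi$ is true at every world of every $\Psi$-model. For a theorem $\varphi$, the least cardinality of such a set is $\iota(\varphi)$. The maximum of $\iota(\varphi)$ over the theorems with $|\varphi|\le n$ is $\iota(n)$.
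\end{definition}

\noindent By completeness of $\K$ for global consequence, $\Psi$ suffices for $\varphi$ if, and only if, $\varphi$ follows from the corresponding instances and the theorems of $\K$ by modus ponens and necessitation. Hence $\iota(\varphi)$ is finite, and sufficiency is preserved when a substitution is applied to both $\Psi$ and $\varphi$. The contrapositive of $\G(\psi)$ is the instance at $\neg\psi$ for the exponents $(r,s,p,q)$. Exchanging $(p,q)$ with $(r,s)$ therefore leaves $\iota$ unchanged. We refer to this as \emph{symmetry}.

Observe that $\G(\psi)$ is false at $x$ exactly when there is a fork $(y,z)$ at $x$ such that $\psi$ is true throughout $R^q(y)$ and false throughout $R^s(z)$. Such a fork is not joined. Most of our lower bounds combine this observation with the next lemma.

\begin{lemma}\label{lem:count}
Let a theorem $\varphi$ be false at the worlds $x_c$, $c\in I$, of some model, where $I$ is finite. Say that $\psi$ \emph{catches} $c$ if $\G(\psi)$ is false somewhere in the submodel generated by $x_c$. If every formula catches at most $k$ indices, then $\iota(\varphi)\ge|I|/k$.
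\end{lemma}

\begin{proof}
If $|\Psi|<|I|/k$, then some $c$ is caught by no member of $\Psi$. The submodel generated by $x_c$ is a $\Psi$-model in which $\varphi$ fails. \qed
\end{proof}

\section{Instances and Clausal Resolution}

To prove $\varphi$, the method of \cite{NMD} translates $\neg\varphi$ into clauses by renaming subformulae. For each literal $l$ of the translation it adds a \emph{definition symbol} $pos_l$, with clauses expressing $pos_l\Leftrightarrow\Diamond l$. It then applies the resolution rules for $\K$ from \cite{ND}, together with rules for the axiom. For \textbf{G1}, for example, it derives $pos_l\then\Box pos_{l'}$ from $l\then\Box l'$.

Call a clausal method \emph{definitional} if every symbol names a formula, the symbols of $\varphi$ naming themselves, in such a way that the following holds. Take a model that falsifies $\varphi$ at its initial world, and interpret each symbol as the formula it names. Then
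\begin{itemize}
\item the clauses of the translation and all definition clauses are true at all worlds; and
\item each inference of a refutation preserves truth at all worlds, provided that $\G(l)$ is true at all worlds for every literal $l$ over the symbols of the refutation.
\end{itemize}
The method of \cite{NMD} is definitional, since each of its rules is justified by reasoning in $\K$, the definitions, and at most one instance $\G(l)$. The same holds for a rule that derives $l\then\Box^r\Diamond^sl'$ from $l\then\Diamond^p\Box^ql'$, and it remains true if definition symbols for arbitrary formulae are allowed.

\begin{proposition}\label{prop:res}
If a definitional method refutes $\neg\varphi$ using $k$ propositional symbols, then $\iota(\varphi)\le2k$.
\end{proposition}

\begin{proof}
Let $\Psi$ consist of the $k$ named formulae and their negations. A $\Psi$-model falsifying $\varphi$ would satisfy every clause of the refutation, including the final contradiction. \qed
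\end{proof}

\section{Counting Instances for Logics of Confluence}

\subsection{One Instance}

When $r=s=0$, a world at which the axiom fails can compare its own failure with those that lie ahead of it. This allows many instances to be merged into one.

\begin{theorem}\label{thm:one}
If the exponents are simple, then $\iota(\varphi)\le1$ for every theorem $\varphi$.
\end{theorem}

\begin{proof}
If $p=0$ and $q=r+s$, then $\G(\true)$ is equivalent in $\K$ to $\Box^r\Diamond^s\true$, which implies every $\G(\psi)$. By symmetry, it remains to treat $r=s=0$. Here $\G(\psi)$ is $O\psi\then\psi$, where $O=\Diamond^p\Box^q$ is monotone. Let $\{\psi_1,\dots,\psi_N\}$ suffice for $\varphi$, and put
\[
\delta_i=O\psi_i\wedge\neg\psi_i,\qquad
\varepsilon_i=\delta_i\wedge O\bigwedge_{j\le i}\neg\delta_j,\qquad
\psi=\bigwedge_{i\le N}\neg\varepsilon_i .
\]
As $\psi_i$ implies $\neg\delta_i$, the formula $\delta_i$ implies $O\neg\delta_i$. It is enough to show that no $\delta_i$ is true anywhere in a $\{\psi\}$-model.

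Suppose otherwise, and take the least $i$ such that $\delta_i$ is true somewhere. The formulae $\delta_j$ with $j<i$ are true nowhere, so $\varepsilon_i$ is true wherever $\delta_i$ is. Hence there is a greatest $k$ such that $\varepsilon_k$ is true at some world $x$. By the choice of $k$, the formula $\bigwedge_{j\le k}\neg\delta_j$ implies $\psi$ throughout the model. Thus $x$ satisfies $O\psi\wedge\neg\psi$, a contradiction. \qed
\end{proof}

\begin{example}
For \textbf{T}, let $\delta_1=\Box a\wedge\neg a$ and $\delta_2=\Box b\wedge\neg b$. Both $\Box a\then a$ and $\Box b\then b$ follow from the single instance $\Box\psi\then\psi$, where $\psi=\neg\delta_1\wedge\neg(\delta_2\wedge\Box\neg\delta_1)$.
\end{example}

\subsection{Linearly Many Instances}

If $q+s\le1$, then joining a fork requires no new world. We need one lemma for the upper bound and one for the lower bound.

\begin{lemma}\label{lem:modalities}
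Let $p,r\ge1$, $q\le1$, $s=0$ and $r\ne p+q$, and let $a$ be a symbol. The formulae $O_1\cdots O_\ell\,a$, with $\ell\ge0$ and $O_i\in\{\Box,\Diamond\}$, fall into finitely many equivalence classes in $\K^{p,q,r,s}$.
\end{lemma}

\begin{proof}
A frame that is confluent for $(p,0,r,0)$ is confluent for $(p,1,r+1,0)$, so we may assume $q=1$. Consider a frame in which $xR^py$ and $xR^rz$ imply $yRz$, and let $\mu=|p+1-r|\ge1$. If $v$ ends a path $x_0,\dots,x_p$, then the condition at $x_0$ gives
\begin{equation}\label{eq:cycle}
vR^\mu v\ \text{ if }r\le p,\qquad\qquad R^{\mu+1}(v)\subseteq R(v)\ \text{ if }r\ge p+2 .
\end{equation}
In the first case the cycle is $v,x_r,\dots,x_p$. Call a world \emph{deep} if it ends a path of length $p+r$. Successors of deep worlds are deep. Fix a deep world $t$.

We claim that $y,y'\in R(t)$ and $y'Rz$ imply $yRz$. If $r\ge2$, choose $x$ such that $xR^{r-2}t$ and $x$ ends a path of length $p$. Then $xR^rz$ and $xR^{r-1}y$. By \eqref{eq:cycle}, adding a cycle at $y$ or taking a shortcut at $x$ gives $xR^py$, so $yRz$. If $r=1$, choose $x$ with $xR^{p-1}t$. Then $R(x)\subseteq R(y')$ and $xR^py$, so $y'R^py$. Together with $y'Rz$ this gives $yRz$.

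By induction on $k$, every world of $R^k(t)$ has $R^{k+1}(t)$ as its set of successors. Let $\ell\ge\mu+1$. There are two possibilities.
\begin{itemize}
\item $R^{\mu+1}(t)$ is empty. Let $k$ be least with $R^k(t)=\emptyset$. Then $O_1\cdots O_\ell\,a$ is true at $t$ if, and only if, $O_k=\Box$.
\item $R^{\mu+1}(t)$ is not empty. By \eqref{eq:cycle} it meets $R(t)$, so $R^{\mu+2}(t)=R^2(t)$. The sets $R^k(t)$, $k\ge2$, are therefore nonempty and repeat with period $\mu$. The formula says that $a$ holds at all worlds, or at some world, of $R^\ell(t)$, according to $O_\ell$.
\end{itemize}
So at deep worlds only $O_1,\dots,O_{\mu+1}$, $O_\ell$ and $\ell\bmod\mu$ matter. Two long words are thus equivalent at all worlds if they share their first $p+r$ letters and their remainders agree on these data. \qed
\end{proof}

In the constructions below, every path that we add has its own new inner worlds.

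\begin{lemma}\label{lem:star}
Let $p=s=0$, $q,r\ge1$ and $q\ne r$. Let the frame $S(I)$ have worlds $x_c$ and $z_c$ for $c\in I$, a path of length $r$ from $x_c$ to $z_c$, and a path of length $q$ from $x_c$ to $z_d$ for each $d\ne c$. If $q>r$, make the inner worlds of the latter paths reflexive. In any model on $S(I)$, every formula catches at most one index.
\end{lemma}

\begin{proof}
Consider a path of length $r$ other than those from $x_c$ to $z_c$. If $q<r$, there is none. If $q>r$, it contains a reflexive world and can be padded to length $q$. Hence only the forks $(x_c,z_c)$ can be unjoined. A formula that catches $c$ is then false at $z_c$ and true at every other $z_d$. \qed
\end{proof}

\begin{theorem}\label{thm:linear}
If the exponents are not simple and $q+s\le1$, then $\iota(n)=\Theta(n)$.
\end{theorem}

\begin{proof}
By symmetry let $s=0$. Then $r\ge1$. For the upper bound we choose $\Psi$ of cardinality $O(|\varphi|)$, and turn any $\Psi$-model falsifying $\varphi$ at a world $w$ into a confluent model falsifying $\varphi$.

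\smallskip\noindent\emph{Case 1: $p=0$.} Then $q=1$ and $r\ge2$. Take $\Psi=\Sub(\varphi)$ and replace $R$ by $\bigcup_{k\ge0}R^{1+k(r-1)}$. This relation is confluent. In a $\Psi$-model, $\Box\psi$ implies $\Box^{1+k(r-1)}\psi$ for $\psi\in\Psi$, so the truth of subformulae is preserved.

\smallskip\noindent\emph{Case 2: $p\ge1$ and $r=p+q$.} Take $\Psi=\Sub(\varphi)$. The worlds of any set $R^p(x)$ agree on the subformulae of the form $\Box\psi$, and on all subformulae if $q=0$. Choose a path $w=x_0,x_1,\dots$ that is infinite or cannot be extended, and has length at least $p$ if possible. Let $W_k=R^k(w)$ for $k\le p$. For $k\ge p$, let $W_{k+1}=R(x_k)$ whenever $x_k$ exists. Every nonempty $W_k$ with $k\ge p$ contains $x_k$ and is included in $R^p(x_{k-p})$.

Take disjoint copies of the sets $W_k$. A world of $W_k$ keeps its old successors, taken in $W_{k+1}$, if $k<p$, and sees all of $W_{k+1}$ if $k\ge p$. In the latter case it agrees with $x_k$ on boxed subformulae, so the truth of subformulae is preserved. If $q=0$, we also identify all worlds of $W_k$, for each $k\ge p$. This again preserves truth. Every fork lies in $W_k\times W_{k+q}$ for some $k\ge p$, and so is joined.

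\smallskip\noindent\emph{Case 3: $p\ge1$ and $r\ne p+q$.} By Lemma~\ref{lem:modalities} there is a finite set $\Lambda$ of formulae that contains $a$ and is closed under $\neg$ and $\Box$ up to provable equivalence. A finite set $\Lambda'$ suffices for these finitely many equivalences. Neither set depends on $\varphi$. Let $\Sigma$ and $\Psi$ be obtained from $\Lambda$ and $\Lambda\cup\Lambda'$, respectively, by substituting each subformula of $\varphi$ for $a$. In a $\Psi$-model, $\Sigma$ is closed under $\neg$ and $\Box$ up to equivalence.

Identify the worlds that agree on $\Sigma$. Let $[u]$ see $[v]$ if $u\models\Box\chi$ implies $v\models\chi$ for all $\chi\in\Sigma$. This filtration preserves the truth of subformulae of $\varphi$. For a fork $([y],[z])$ at $[x]$ and $\chi\in\Sigma$, the closure of $\Sigma$ and the instance $\G(\chi)$ give
\[
y\models\Box^q\chi\ \Longrightarrow\ x\models\Diamond^p\Box^q\chi\ \Longrightarrow\ x\models\Box^r\chi\ \Longrightarrow\ z\models\chi .
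\]
Thus $[y]$ sees $[z]$ if $q=1$, and $[y]=[z]$ if $q=0$.

\smallskip\noindent\emph{Lower bound.} We show that $\varphi=\bigwedge_{i=1}^m\G(a_i)$ has $\iota(\varphi)\ge m$. If $p=0$, take $S(\{1,\dots,m\})$ and make $a_i$ false at $z_i$ only. Then $\G(a_i)$ fails at $x_i$, and Lemmas~\ref{lem:count} and~\ref{lem:star} apply. If $p\ge1$, take $2^m$ isolated reflexive worlds, one for each valuation of $a_1,\dots,a_m$. If $|\Psi|<m$, two of them agree on $\Psi$. Adding a root that sees these two gives a $\Psi$-model, and $\varphi$ is false at the root. \qed
\end{proof}

\subsection{Exponentially Many Instances}

The next lemma lets us describe only the part of a model that matters. It joins all other pairs without disturbing that part.

\begin{lemma}\label{lem:complete}
Let $q,s\ge1$. In a finite frame, let $(Y_j,Z_j)$ be pairs of sets of worlds such that
\[
D_{j,k}=R^{q-k}(Y_j)\cap R^{s-k}(Z_j)
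\]
is empty for $1\le k\le\min(q,s)$. Call a pair \emph{reserved} if it lies in some $Y_j\times Z_j$ or, when $q=s$, in some $Z_j\times Y_j$. The frame has an extension in which every new edge ends in a new world, every pair that is not reserved is joined, and the sets $D_{j,0}$ are unchanged.
\end{lemma}

\begin{proof}
Given a pair $(y,z)$ that is not reserved, add a world $w$, a path of length $q$ from $y$ to $w$, and a path of length $s$ from $z$ to $w$. Paths ending in old worlds are unaffected. We claim that no new world lies in any $D_{j,k}$ with $0\le k\le\min(q,s)$.

Otherwise, choose a new world $v\in D_{j,k}$ with $k$ maximal, and two witnessing paths. Both start at old worlds, so they have positive length. If they had the same penultimate world, it would lie in $D_{j,k+1}$. That set has no old world by hypothesis and no new world by maximality. Hence $v=w$, and each witness ends with a different one of the two added paths. Their total length is $q+s-2k$, so $k=0$ and the witnesses are exactly the added paths. But then $(y,z)$ is reserved.

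The step thus preserves all the sets $D_{j,k}$. Repeat it so that every unreserved pair, old or new, is eventually treated, and take the union. \qed
\end{proof}

\begin{theorem}\label{thm:exp}
If the exponents are not simple and $q+s\ge2$, then $\iota(n)\ge2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
For $m\ge1$ we give a formula $\alpha$ of length $O(m)$ such that $\neg\alpha$ is a theorem and $\iota(\neg\alpha)\ge2^{m-1}$. Let $I=\{0,1\}^m$. Let $\bar a$ and $\bar b$ be $m$-tuples of symbols, whose values at a world we read as elements of $I$. The letter $l$ ranges over the $2m$ literals of $\bar a$, and $l'$ is the corresponding literal of $\bar b$. By symmetry, there are three cases.

\smallskip\noindent\emph{Case 1: $q,s\ge1$.} Put $P\chi=\Box^p(t_1\then\Box^q\chi)$, $Q\chi=\Box^r(t_2\then\Box^s\chi)$ and $e=e_1\wedge e_2$. Let $\alpha$ be
\begin{align*}
&\Diamond^pt_1\wedge\Diamond^rt_2\wedge Pe_1\wedge Qe_2\wedge P(e\then\bar a\ne\bar b)\\
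&\qquad\wedge\ \bigwedge_l\bigl(l\then(P(e\then l)\wedge Q(e\then l'))\bigr).
\end{align*}
If $\alpha$ holds at $x$ in a confluent model, its first two conjuncts provide a fork. A world joining that fork satisfies $e$. There $\bar a$ and $\bar b$ both have the value of $\bar a$ at $x$, and yet differ. So $\neg\alpha$ is a theorem.

For each $c\in I$ take a world $x_c$, with a path of length $p$ to a world $y_c$ and a path of length $r$ to a world $z_c$. For $c\ne d$ add a world $w_{cd}$, with a path of length $q$ from $y_c$ and a path of length $s$ from $z_d$. Let $Y=\{y_c:c\in I\}$ and $Z=\{z_c:c\in I\}$.

Without the worlds $w_{cd}$ the frame is a forest. A world of this forest in $R^{q-k}(Y)\cap R^{s-k}(Z)$, with $k\ge0$, descends from both $y_c$ and $z_c$ for some $c$. This forces $p=0$ or $r=0$, and comparing depths gives $p+q=r+s$. The exponents would then be simple. Moreover, every path from $Y\cup Z$ to a world $w_{cd}$ has length at least $\min(q,s)$. So Lemma~\ref{lem:complete} applies to $(Y,Z)$, and in the extension $R^q(Y)\cap R^s(Z)$ consists of the worlds $w_{cd}$.

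Make $t_1,t_2,e_1,e_2$ true exactly on $Y,Z,R^q(Y),R^s(Z)$, respectively. Put $\bar a=c$ at $x_c$, and $(\bar a,\bar b)=(c,d)$ at $w_{cd}$. The world $y_c$ reaches $w_{dc}$ only if $p=0$, and then at distance $r+s\ne q$. Likewise $w_{cd}\notin R^s(z_c)$. Hence $\alpha$ holds at every $x_c$.

The only possible unjoined forks reachable from $x_c$ are $(y_c,z_c)$ and, if $q=s$, its reverse. So if $\psi$ catches $c$, then one of $\psi$ and $\neg\psi$ is true at all $w_{cd}$ and false at all $w_{dc}$. No formula has this property for two different indices. Thus $\psi$ catches at most two indices, and Lemma~\ref{lem:count} applies.

\smallskip\noindent\emph{Case 2: $p=s=0$.} Then $q\ge2$, $r\ge1$ and $q\ne r$. Let $\alpha$ be
\[
\Diamond^rt\ \wedge\ \bigwedge_l\bigl(l\then(\Box l\wedge\Box^r(t\then l))\bigr)\ \wedge\ \Box\bigvee_l\bigl(l\wedge\Box^{q-1}(t\then\neg l)\bigr).
\]
Suppose that $\alpha$ holds at $x$ in a confluent model, and let $z\in R^r(x)$ satisfy $t$. There is $v$ with $xRv$ and $vR^{q-1}z$. By the second conjunct $v$ and $z$ agree on $\bar a$, and by the third they do not. So $\neg\alpha$ is a theorem.

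In $S(I)$, make $t$ true exactly at the worlds $z_c$. Put $\bar a=c$ at $x_c$, at $z_c$, and at the inner worlds of all paths leaving $x_c$. The only $t$-world at distance $r$ from $x_c$ is $z_c$. Each successor of $x_c$ has at most one $t$-world at distance $q-1$, and it is not $z_c$. Hence $\alpha$ holds at every $x_c$, and Lemmas~\ref{lem:count} and~\ref{lem:star} apply.

\smallskip\noindent\emph{Case 3: $s=0$ and $p\ge1$.} Then $q\ge2$ and $r\ge1$. Use $m$-tuples $\bar a^1,\dots,\bar a^q$ and a symbol $e$. Let $\kappa$ say that the $q$ tuples have the same value. Let $\sigma$ say, literal by literal, that for $j<q$ the value of $\bar a^j$ at every successor is the present value of $\bar a^{j+1}$. Put $\eta=(\kappa\wedge e)\then\Box(\kappa\then e)$ and $\Diamond_\kappa\chi=\Diamond(\kappa\wedge\chi)$. Let $\alpha$ be
\[
\kappa\wedge\Diamond_\kappa^p\,e\wedge\Diamond_\kappa^r\,\neg e\wedge\sigma\wedge\bigwedge_{k=1}^{p+q+r}\Box^k(\sigma\wedge\eta).
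\]
In a confluent model, $\alpha$ provides a fork $(y,z)$ with $y\models e$ and $z\models\neg e$, where all tuples at $y$ and $z$ have one value $u$. Take a path $y=v_0,\dots,v_q=z$. By $\sigma$, the value of $\bar a^j$ at $v_k$ is that of $\bar a^{j+k}$ at $y$ if $j+k\le q$, and that of $\bar a^{j+k-q}$ at $z$ otherwise. So every $v_k$ satisfies $\kappa$, and $\eta$ carries $e$ from $y$ to $z$. Thus $\neg\alpha$ is a theorem.

For $A\subseteq I$, let $M_A$ have the set of worlds $I^q$, with edges from $(u_1,\dots,u_q)$ to all $(u_2,\dots,u_q,u)$. Put $\bar a^j=u_j$, and make $e$ true exactly at the worlds $(u,\dots,u)$ with $u\in A$. Then $\sigma\wedge\eta$ is true everywhere. The relation $R^q$ is universal, so $M_A$ is confluent.

Suppose that $|\Psi|<2^m$. Then there are $A\ne B$ such that the same members of $\Psi$ are true throughout $M_A$ as throughout $M_B$. Let $u$ belong to just one of $A$ and $B$. To the disjoint union of the two models add a root, with all tuples equal to $u$, that sees both copies of $(u,\dots,u)$. These two worlds are reflexive, so $\alpha$ holds at the root. If $\psi\in\Psi$ and the root satisfies $\Diamond^p\Box^q\psi$, then $\psi$ holds throughout one component, hence throughout both, and the root satisfies $\Box^r\psi$. This is a $\Psi$-model, so $\Psi$ does not suffice for $\neg\alpha$. \qed
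\end{proof}

When a fork is a single world or a single edge, the bound is attained.

\begin{theorem}\label{thm:expupper}
If $p+r\le1$, then $\iota(n)\le4^n$.
\end{theorem}

\begin{proof}
By symmetry let $p=0$. Fix a theorem $\varphi$ with $|\varphi|\le n$. A \emph{type} is a subset of $\Sub(\varphi)$ that respects the Boolean connectives. Start with $\Psi=\emptyset$ and the graph of all types, in which $\tau$ sees $\tau'$ if $\Box\chi\in\tau$ implies $\chi\in\tau'$. We maintain the invariant that, in every $\Psi$-model, the map from worlds to their types is a homomorphism into the graph. Apply the following steps for as long as possible.
\begin{enumerate}
\item If $\Box\chi\in\Sub(\varphi)\setminus\tau$ and all successors of $\tau$ contain $\chi$, delete $\tau$.
\item If $(\tau,\tau')$ is an unjoined fork, add to $\Psi$ a formula $\psi$ saying that the present type is one of those at distance $q$ from $\tau$. Delete $\tau$ if $r=0$, and the edge $(\tau,\tau')$ if $r=1$.
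\end{enumerate}
The first step clearly preserves the invariant. For the second, a world of type $\tau$ satisfies $\Box^q\psi$, and hence $\Box^r\Diamond^s\psi$ by the new instance. A world of type $\tau'$ at distance $r$ from it would show that $(\tau,\tau')$ was joined. So the deleted vertex or edge is not realised.

The second step occurs at most $4^n$ times. The final graph is confluent, and under the obvious valuation each type satisfies exactly the subformulae it contains. So every remaining type contains $\varphi$, and by the invariant $\Psi$ suffices for $\varphi$. \qed
\end{proof}

\subsection{A Tower of Instances}

The last lower bound rests on a simple consequence of \textbf{G1}. Call three worlds a \emph{triangle} if every two have a common predecessor. Joining the three pairs gives another triangle, one step further on. In a confluent model, triangles therefore propagate forever. We build models in which a triangle disappears because one fork is not joined, and in which this can happen in very many different ways.

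\begin{theorem}\label{thm:tower}
If $p=r\ge q=s\ge1$, then $\iota(n)=\tow(\Theta(n))$.
\end{theorem}

\begin{proof}
\emph{The formulae.} We use symbols $c_0,c_1,c_2,e_0,e_1,e_2$ and a pair $\bar a$ of symbols with values in $U_0=\{0,1\}^2$. Call $(i,u,j,v)$ \emph{forbidden} if $i=0$, $j\in\{1,2\}$ and $u\ne v$, or if $i=1$, $j=2$ and $u=v$. Put
\begin{align*}
\theta&=\bigwedge_i(c_i\then\Box^qe_i)\ \wedge\ \Box^q\!\!\bigwedge_{\{i,j,\ell\}=\{0,1,2\}}\!\!\bigl((e_i\wedge e_j)\then\Diamond^{p-q}c_\ell\bigr),\\
\beta&=\bigwedge_{(i,u,j,v)\text{ forbidden}}\neg\bigl(\Diamond^p(c_i\wedge\bar a=u)\wedge\Diamond^p(c_j\wedge\bar a=v)\bigr).
\end{align*}
Let $\chi_0=\beta$ and $\chi_{t+1}=\Box^p(\theta\wedge\chi_t)$. For $k\ge1$ let
\[
\alpha_k=\Diamond^pc_0\wedge\Diamond^pc_1\wedge\Diamond^pc_2\wedge\chi_{3k}.
\]
This formula has length $O(k)$. It requires $\theta$ at the distances $p,2p,\dots,3kp$, and $\beta$ at distance $3kp$.

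Suppose that $\alpha_k$ holds at $x$ in a confluent model. We claim that for each $t\le3k$ there are worlds $y_0,y_1,y_2$, with $y_i\models c_i$, every two of which form a fork at some world of $R^{tp}(x)$. For $t=0$ this is immediate. If it holds for $t<3k$, then each $y_i$ satisfies $\theta$. For $\{i,j,\ell\}=\{0,1,2\}$, a world joining $y_i$ and $y_j$ satisfies $e_i\wedge e_j$. It therefore leads to a world $y'_\ell\in R^p(y_i)\cap R^p(y_j)$ satisfying $c_\ell$. Now $y'_i$ and $y'_j$ form a fork at $y_\ell$, which proves the claim. For $t=3k$, the formula $\beta$ says that $y_0$ agrees on $\bar a$ with both $y_1$ and $y_2$, while these two disagree. So $\neg\alpha_k$ is a theorem.

\smallskip\noindent\emph{A layered graph.} Let $U_{h+1}$ consist of the subsets of $U_h$ of cardinality $|U_h|/2$. The number $\binom{2N}{N}$ is even and at least $2^N+2$ for $N\ge2$. By induction, $|U_h|\ge2\,\tow(h)+2$.

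Layer $0$ of the graph consists of roots $x_g$, for $g\in U_k$. Then, for $h=k,\dots,1$ in turn, come the three layers
\[
\{A^0(g),A^1(g),A^2(g)\},\quad\{B^0(u),B^1(g),B^2(g)\},\quad\{C^0(g),C^1(u),C^2(u)\},
\]
where $g$ ranges over $U_h$ and $u$ over $U_{h-1}$. Layer $3k+1$ consists of the vertices $A^i(u)$ with $u\in U_0$. The superscript of a vertex is its \emph{colour}. The root $x_g$ sees $A^0(g)$, $A^1(g)$ and $A^2(g)$. The other edges are given in Table~\ref{tab:graph}. Each of them connects different colours.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|}\hline
Vertex & Its successors & Common successor\\ \hline
$A^0(g)$ & $B^1(g)$;\ \ $B^2(g)$ & $C^0(g)$\\
$A^1(g)$ & $B^2(g)$;\ \ $B^0(u)$ for $u\in g$ & $C^1(u)$\\
$A^2(g)$ & $B^1(g)$;\ \ $B^0(u)$ for $u\notin g$ & $C^2(u)$\\ \hline
$B^0(u)$ & $C^1(u)$;\ \ $C^2(u)$ & $A^0(u)$\\
$B^1(g)$ & $C^0(g)$;\ \ $C^2(u)$ for $u\notin g$ & $A^1(u)$\\
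$B^2(g)$ & $C^0(g)$;\ \ $C^1(u)$ for $u\in g$ & $A^2(u)$\\ \hline
$C^0(g)$ & $A^1(u)$ for $u\notin g$;\ \ $A^2(u')$ for $u'\in g$ & $B^0(v)$ for $v\in u\setminus u'$\\
$C^1(u)$ & $A^0(u)$;\ \ $A^2(u)$ & $B^1(u)$\\
$C^2(u)$ & $A^0(u)$;\ \ $A^1(u)$ & $B^2(u)$\\ \hline
\end{tabular}
\medskip
\caption{Edges for $g\in U_h$ and $u,u'\in U_{h-1}$. The last column gives a common successor of two successors of different colours. Its last three entries apply when $h\ge2$.}
\label{tab:graph}
\end{table}

In the row of $C^0(g)$, the element $v$ exists because $u$ and $u'$ are different sets of equal cardinality. The table shows the following.
\begin{itemize}
\item[(a)] In layers $1,\dots,3k$, two vertices of different colours with a common predecessor have a common successor. The only exceptions are the pairs $A^1(g),A^2(g)$ with $g\in U_k$.
\item[(b)] In layer $3k+1$, if $A^i(u)$ and $A^j(v)$ have a common predecessor, then $(i,u,j,v)$ is not forbidden.
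\end{itemize}

\smallskip\noindent\emph{The model.} Give each coloured vertex $y$ an \emph{entrance} $y^\circ$, with a path of length $p-q$ from $y^\circ$ to $y$. Replace each edge $(x,y)$ of the graph by a path of length $q$ from $x$ to $y^\circ$. For \textbf{G1} this changes nothing. Let $V_i$ be the set of vertices of colour $i$ in layers $1,\dots,3k$.

A world at a distance less than $q$ from a vertex has only one ancestor at that distance. So Lemma~\ref{lem:complete} applies to the pairs $(V_i,V_j)$ with $i\ne j$. In the extension, $R^q(V_i)\cap R^q(V_j)$ contains only entrances of vertices of the third colour. Make $c_i$ true exactly at the vertices of colour $i$, and $e_i$ exactly on $R^q(V_i)$. Put $\bar a=u$ at $A^i(u)$ for $u\in U_0$.

A world at distance $tp$ from a root is either a vertex of layer $t$ or one of the worlds added by Lemma~\ref{lem:complete}. The latter have no colour and reach no coloured world. Hence $\theta$ holds at the required distances, and by (b) so does $\beta$. Thus $\alpha_k$ is true at every root.

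By (a), the only unjoined forks reachable from $x_g$ are $(A^1(g),A^2(g))$ and its reverse. If $\psi$ catches $g$, then
\[
\{u\in U_{k-1}:B^0(u)^\circ\models\psi\}
\]
is either $g$ or its complement. So every formula catches at most two indices. Lemma~\ref{lem:count} gives $\iota(\neg\alpha_k)\ge|U_k|/2>\tow(k)$.

\smallskip\noindent\emph{Upper bound.} Let $\varphi$ be a theorem with $|\varphi|\le n$, so that its modal depth is at most $n$. Consider only formulae in the symbols of $\varphi$, and write $x\sim_jy$ if $x$ and $y$ agree on those of depth at most $j$. We use the standard facts on normal forms \cite{Fine}. Each $\sim_j$-class is defined by a formula of depth at most $j$. There are at most $N_j$ classes, where $N_0=2^n$ and $N_{j+1}=2^{n+N_j}$. Worlds related by $\sim_{j+1}$ have successors in the same $\sim_j$-classes. Let $\Psi$ contain all formulae of depth at most $n$, up to equivalence in $\K$. Then $|\Psi|\le2^{N_n}\le\tow(O(n))$.

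Given a $\Psi$-model, form a model whose $j$-th layer, for $0\le j\le n$, consists of the classes $[x]_j$. Let $[x]_{j+1}$ see $[y]_j$ whenever $xRy$, and let all of layer $0$ see a new reflexive sink. With the inherited valuation, $[x]_n$ agrees with $x$ on $\varphi$. Every path from $[x]_j$ that avoids the sink is the image of a path from $x$.

A fork either consists of the sink twice, or is $([y]_j,[z]_j)$ for a fork $(y,z)$ of the original model. If $j\ge q$, let $\psi$ define the union of the $\sim_{j-q}$-classes that meet $R^q(y)$. By $\G(\psi)$, one of these classes meets $R^q(z)$, so the fork is joined. If $j<q$, then $\G(\false)$ shows that $R^q(y)$ and $R^q(z)$ are nonempty, so the sink joins the fork. The new model is confluent, and hence $\varphi$ is true at every $x$. \qed
\end{proof}

\begin{corollary}\label{cor:res}
If the exponents are not simple and $q+s\ge2$, then every complete definitional method needs $2^{\Omega(n)}$ symbols for some theorems of length $O(n)$. If $p=r\ge q=s\ge1$, it needs $\tow(\Omega(n))$ symbols. In particular, the method of \cite{NMD}, in which definition symbols are not nested, is incomplete for $\G^{0,1,1,1}$ and for \textbf{G1}, even with one agent.
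\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:res} to the formulae in the proofs of Theorems~\ref{thm:exp} and~\ref{thm:tower}. The method of \cite{NMD} uses a number of symbols linear in the length of its input. \qed
\end{proof}

\section{Closing Remarks}

We have shown that a monomodal logic of confluence needs at most one instance of its axiom, or linearly many, or at least exponentially many. No intermediate rate of growth occurs. By Corollary~\ref{cor:res}, the completeness theorem of \cite{NMD} fails for two of its eight families under the restriction on definition symbols used there for termination. For \textbf{G1}, no elementary bound on the number of such symbols restores completeness. Our results raise no such objection for the other six families.

The closest earlier work selects sufficient sets of instances for particular logics. Kracht's reduction functions \cite{Kracht} reduce various consequence relations to that of $\K$ in this way. The axiomatic translation of Schmidt and Hustadt \cite{SH} does the same within first-order logic. The linear upper bounds for \textbf{4}, \textbf{5} and \textbf{F}, and for some of their iterated forms, are in essence contained in those papers. We know of no earlier lower bounds on the number of confluence instances, nor of a previous statement of Theorem~\ref{thm:one}.

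Counting axioms is also a method of proof complexity. Hrube\v s \cite{Hrubes} obtained exponential lower bounds for modal Hilbert systems by counting instances of the distribution axiom, and Je\v r\'abek \cite{Jerabek} extended such bounds to transitive logics of unbounded branching. The distribution axiom is free in our setting, so its count gives no information on $\iota$. Nor does $\iota$ simply follow computational complexity. Gasquet \cite{Gasquet} showed that satisfiability for $\K^{1,1,1,1}$ is \textsf{NEXPTIME}-complete, whereas its number of instances is not elementary.

Several of our tools are borrowed. Filtration through a set closed under finitely many modalities is a classical treatment of Euclidean logics \cite{Chellas}, and the frames in Theorem~\ref{thm:linear} with $q=1$ belong to the Horn classes analysed in \cite{HS,MO}. Theorem~\ref{thm:expupper} adapts Pratt's elimination of types \cite{Pratt}. The upper bound in Theorem~\ref{thm:tower} follows Fine's construction of models from normal forms \cite{Fine}. Lemma~\ref{lem:count} is used in the manner of the fooling sets of communication complexity \cite{KN}. Iterated middle layers of power sets are familiar from arc colourings of digraphs \cite{PR}.

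Three questions remain open. The first is the exact growth of $\iota$ for the exponents of Theorem~\ref{thm:exp} not covered by Theorems~\ref{thm:expupper} and~\ref{thm:tower}, for example $(1,2,1,2)$. The second is how large the single instance of Theorem~\ref{thm:one} must be when $r=s=0$ and $q\ge2$. The third is whether the same three cases are exhaustive when several confluence axioms are combined.

\end{document}
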